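# Optimal overload relief without communication in monotone flow networks with application to grid-forming power limiting

Claude

*Autonomous unpublished manuscript*

**Abstract**— In this paper, we ask how fast grid-forming converters can remove an overload if each measures only its own power and all frequencies must stay in a given band. We consider quasi-steady-state networks of any topology whose line flows increase with the angle differences. This covers dc power flow and, for constant voltage magnitudes and a restricted range of line angles, nonlinear lossy ac power flow. For constant post-disturbance loads, we show that a local relay law removes all overloads in the shortest time achievable by any centralized controller. On lossless networks, it also minimizes the total overload at every instant. A variant that retains droop control is slower by at most a network-independent factor and, for strictly feasible loads and setpoints, synchronizes to the usual power-sharing steady state. Under both laws, no overload ever grows. Next, for time-varying loads on lossless linear networks, we determine the largest worst-case ramp rate that any controller can tolerate and show that the relay law attains it. Finally, we construct weakly coupled linear networks on which the established proportional-integral limiters amplify a small load step. The amplification is of order $\sqrt n$ for $n$ converters without losses, and arbitrarily large for four converters and one slightly lossy line.

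**Index Terms**— Grid-forming control, power limiting, decentralized optimal control, frequency synchronization

## I. Introduction

Grid-forming converters are expected to take over frequency control from synchronous machines. Under droop control, they synchronize and share load without communication [4], [5]. However, a converter that imposes its voltage cannot choose its power. After a load step or an outage, it may be forced to deliver more than its resource can supply. The excess is drawn from a small dc-link capacitor until the phase angles have moved far enough to shift the load elsewhere. Survival therefore depends on the size and duration of the overload, and on whether it spreads.

Power-limiting droop control [3] adds proportional-integral (PI) limiters to droop control. For linear lossless networks, Iraniparast and Groß [1] identified the closed loop with primal-dual dynamics in edge coordinates and proved global convergence to the optimizers of a constrained flow problem. They later obtained semi-global exponential convergence for a projection-free variant [2]. Local information thus suffices to reach the optimal *steady state*. These results enforce the limits only asymptotically, and they leave open how much is lost in the *transient* by not communicating. Projection and barrier methods address transient constraints for an individual converter [6], [7], and energy functions have been developed for networks with current limits [8]. To the best of our knowledge, no local limiter has been shown to match the overload transient of the best centralized controller.

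To this end, we study limiters that obey one rule: an overloaded converter runs at a frequency floor common to all converters, and a converter with headroom stays a fixed distance above it. We assume monotone line flows and compare against every trajectory whose frequencies lie in the same band. Our contributions are as follows.

1. For constant loads, no overload ever grows. A relay law has the optimal clearing time, with or without losses. Without losses, it has the least possible total overload at all times simultaneously. A droop-preserving law has the same guarantees up to a time dilation that does not depend on the network (Theorem 1, Corollary 1).
2. On lossless networks with sufficient total capacity, an explicit ramp rate of loads and limits is tolerated without overload. For the relay law and linear flows, no controller can guarantee a larger rate (Theorem 2). Time-varying data were left open in [1].
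3. For strictly feasible loads and setpoints, the droop-preserving law synchronizes globally on nonlinear lossy monotone networks. In the setting of [1], it reaches the same injections as the PI limiter (Theorem 3).
4. Limiters that combine an integrator with bounded-gain feedback admit no network-independent bound on the total overload caused by a load step (Theorem 4).

Several ingredients have precedents. Our static comparison problem is a double obstacle problem. Its weighted $\ell_1$-optimality is close to the equilibrium optimality that Agner and Rantzer [9] proved for saturated PI control of capacity-limited networks. Our comparison argument resembles the least action principle for sandpiles [10]. Sign feedback on a Laplacian was used for finite-time consensus by Cortés [11], and contraction of phase differences is a known tool for lossy oscillator networks [12]. Optimality at all times is familiar from earliest-arrival flows [13], which are computed centrally. The lossy part of Theorem 4 uses the sensitivity of second-order consensus to complex Laplacian eigenvalues [14]. The new step is to show that one local trajectory is as good as the static optimum for every horizon.

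Sec. II introduces the model and states the main results, which are proved in Sec. III. Sec. IV treats ac power flow and finite reaction times. Sec. V works out an example, and Sec. VI concludes.

### Notation

We write $[x]_+=\max\{x,0\}$ and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. The vector of ones is $\mathbf 1$, the $i$-th unit vector is $e_i$, and vector inequalities hold componentwise. A *trajectory* is a locally absolutely continuous map $\theta:\mathbb R_{\ge0}\to\mathbb R^n$. Statements about its frequency $\omega=\dot\theta$ hold for almost all $t$.

We often use that the derivative of an absolutely continuous function vanishes almost everywhere on each level set. In particular, for almost all $t$, the derivative of $\max_i x_i(t)$ equals $\dot x_i(t)$ for *every* maximizer $i$. The same holds for minima.

## II. Network model and control

### A. Network model

Consider a connected undirected graph with $n\ge2$ nodes and neighbor sets $\mathcal N_i$. Node $i$ has phase angle $\theta_i$, load $P_{L,i}$, power limits $P_{\ell,i}<P_{u,i}$, and injection

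$$P_i(\theta)=P_{L,i}+\sum_{j\in\mathcal N_i}f_{ij}(\theta_i-\theta_j).\tag{1}$$

Loads and limits are constant for $t\ge0$, except in Theorem 2. The initial condition $\theta_0$ is arbitrary and may result from a load step or a line outage.

**Assumption 1 (Monotone flows)** Each $f_{ij}:\mathbb R\to\mathbb R$ is continuously differentiable, and $w_{ij}\le f_{ij}'\le\bar w_{ij}$ for constants $w_{ij}=w_{ji}>0$ and $\bar w_{ij}<\infty$.

The network is *lossless* if $f_{ji}(-x)=-f_{ij}(x)$ for all lines and all $x$. The model of [1], [2] is the case $f_{ij}(x)=w_{ij}x$. To quantify losses, let

$$\chi_{ij}=\sup_x\max\left\{\frac{f'_{ij}(x)}{f'_{ji}(-x)},\frac{f'_{ji}(-x)}{f'_{ij}(x)}\right\},$$

and let $\Lambda\ge1$ be the largest product of the $\chi_{ij}$ along a simple path. Lossless networks have $\Lambda=1$.

### B. Objective

The overload of node $i$ is $v_i(\theta)=[P_i(\theta)-P_{u,i}]_+$, and the total overload is $V(\theta)=\sum_iv_i(\theta)$. The clearing time and overload energy of a trajectory are

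$$T(\theta)=\inf\{t\ge0:V(\theta(t))=0\},\qquad E(\theta)=\int_0^\infty V(\theta(t))\,dt.$$

Both may be infinite. Frequency deviations are restricted to a band $[-\Omega,\Omega]$.

**Definition 1 (Admissible trajectory)** A trajectory $\tilde\theta$ is admissible if $\tilde\theta(0)=\theta_0$ and $|\tilde\omega_i|\le\Omega$ for all $i$.

This includes every centralized controller that respects the band, even one that knows the whole network and all loads. For $D\ge0$ and margins $\sigma\in\mathbb R^n_{\ge0}$, define

$$V^\star_\sigma(D)=\min_{\operatorname{osc}(\tilde\theta-\theta_0)\le D}\ \sum_i[P_i(\tilde\theta)-P_{u,i}+\sigma_i]_+ .\tag{2}$$

Every admissible trajectory satisfies

$$V(\tilde\theta(t))\ge V_0^\star(2\Omega t).\tag{3}$$

In steady state, load should be shared according to setpoints $P_i^\star$ and droop coefficients $m_i>0$. For lossless networks, this is expressed by the constrained flow problem of [1],

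$$\min_\theta\ \tfrac12\sum_im_i(P_i(\theta)-P_i^\star)^2\quad\text{s.t.}\quad P_\ell\le P(\theta)\le P_u.\tag{4}$$

The next assumption is used only for synchronization. For linear lossless flows, it is equivalent to the standing assumptions of [1].

**Assumption 2 (Strict feasibility)** We have $P_\ell<P^\star<P_u$, and $P_\ell<P(\theta^f)<P_u$ for some $\theta^f\in\mathbb R^n$.

### C. Review of limiters with integral action

The control studied in [1] is

$$\omega_i=m_i(P^\star_i-P_i)-k_{P,i}[P_i-P_{u,i}]_+-\mu_{u,i}+k_{P,i}[P_{\ell,i}-P_i]_++\mu_{\ell,i}.\tag{5}$$

The states $\mu_{u,i},\mu_{\ell,i}\ge0$ integrate $k_{I,i}(P_i-P_{u,i})$ and $k_{I,i}(P_{\ell,i}-P_i)$ and are clamped at zero. Our lower bounds use only the following property.

**Definition 2 (Integrating mode)** Consider a controller that is in a steady state $(\bar P_i,\omega_s)$ for $t<0$, and let $p_i=P_i-\bar P_i$. It is in integrating mode with gain $k\ge0$ if there are $K,c>0$, independent of the signal $p_i$, such that

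$$\Big|\omega_i(t)-\omega_s+k\int_0^tp_i\Big|\le K\sup_{[0,t]}|p_i|\tag{6}$$

for as long as $|p_i|$ and $|\int_0^tp_i|$ have remained below $c$.

Control (5) satisfies (6) with $k=k_{I,i}$ in a steady state at its upper limit with $\mu_{u,i}>0$. It satisfies (6) with $k=0$ strictly between its limits. The projection-free control of [2] has the same property, as does (5) with a first-order measurement filter.

### D. Local dynamics with a common frequency floor

We consider two memoryless local laws. The *relay law* is

$$\omega_i\in\Omega\operatorname{Sign}(P_{u,i}-P_i),\qquad\operatorname{Sign}(0)=[-1,1].\tag{7}$$

It only relieves overloads and ignores setpoints and lower limits.

For $P_\ell<P^\star<P_u$, let $\omega_d=\max_im_i\max\{P_{u,i}-P_i^\star,P_i^\star-P_{\ell,i}\}$ be the droop range. The *floor-limited droop law*, defined for $\Omega>\omega_d$, is

$$\omega_i\in\Phi_i(P_i)=\begin{cases}\{\Omega\},&P_i<P_{\ell,i},\\ [m_i(P_i^\star-P_i),\,\Omega],&P_i=P_{\ell,i},\\ \{m_i(P_i^\star-P_i)\},&P_{\ell,i}<P_i<P_{u,i},\\ [-\Omega,\,m_i(P_i^\star-P_i)],&P_i=P_{u,i},\\ \{-\Omega\},&P_i>P_{u,i}.\end{cases}\tag{8}$$

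Both right-hand sides are bounded and upper semicontinuous, with nonempty compact convex values. Solutions therefore exist for all $t\ge0$ [15, §7]. The transient analysis needs only the following feature of these laws.

**Condition 1 (Common floor)** For given $\delta>0$ and $\sigma\in\mathbb R^n_{\ge0}$, every node $i$ satisfies, for almost all $t$:

- (a) $\omega_i\ge-\Omega$;
- (b) $\omega_i=-\Omega$ if $P_i>P_{u,i}$;
- (c) $\omega_i\ge-\Omega+\delta$ if $P_i<P_{u,i}-\sigma_i$.

Solutions of (7) satisfy Condition 1 with $\sigma=0$ and $\delta=2\Omega$. Solutions of (8) satisfy it with $\sigma=0$ and $\delta=\Omega-\omega_d$.

### E. Main results

**Theorem 1 (Overload bound at every instant)** Let Assumption 1 hold. Every trajectory from $\theta_0$ that satisfies Condition 1 has the following properties.

(i) Each $v_i(\theta(t))$ is nonincreasing. In particular, a node that is not overloaded never becomes overloaded.

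(ii) $V(\theta(t))\le\Lambda\,V^\star_\sigma(\delta t)$ for all $t\ge0$.

**Corollary 1 (Comparison with centralized control)** Let Assumption 1 hold. Let $\theta$ solve (7) and set $\rho=1$, or let $\theta$ solve (8) and set $\rho=2\Omega/(\Omega-\omega_d)$. For every admissible trajectory $\tilde\theta$ and all $t\ge0$,

$$T(\theta)\le\rho\,T(\tilde\theta),\qquad V(\theta(\rho t))\le\Lambda V(\tilde\theta(t)),\qquad E(\theta)\le\rho\Lambda\,E(\tilde\theta).$$

Thus the relay law is time-optimal on every monotone network. On a lossless network, it attains equality in (3) for all $t$. A centralized controller designed for one particular instant cannot beat it even at that instant. For (8), the same bounds hold for violations of the lower limits, by the symmetry $(\theta,P)\mapsto(-\theta,-P)$.

Next, let $R$ be the largest effective resistance between two nodes when the edges have conductances $w_{ij}$.

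**Theorem 2 (Time-varying loads and limits)** Let Assumption 1 hold and let the network be lossless. Let $P_L(t)$ and $P_u(t)$ be locally absolutely continuous with $\mathbf 1^{\mathsf T}P_L\le\mathbf 1^{\mathsf T}P_u$, and set $r(t)=\sum_i[\dot P_{L,i}-\dot P_{u,i}]_+$.

(i) Every trajectory satisfying Condition 1 with $\sigma=0$ obeys $\dot V\le r-\delta/R$ almost everywhere on $\{t:V>0\}$. In particular, if $V=0$ initially and $r\le\delta/R$, no overload ever occurs.

(ii) Let $f_{ij}(x)=w_{ij}x$ and $\bar r>2\Omega/R$. From any initial data, there is a load ramp with $r\equiv\bar r$, constant total load, and constant limits for which $V\to\infty$ along every admissible trajectory.

For linear lossless networks, $2\Omega/R$ is therefore the exact worst-case ramp capacity, and (7) attains it.

To describe steady states, let $\hat p_i(\omega)$ be the projection of $P_i^\star-\omega/m_i$ onto $[P_{\ell,i},P_{u,i}]$.

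**Theorem 3 (Global synchronization)** Let Assumptions 1 and 2 hold, and let $\Omega>\omega_d$. There exist $\bar\theta\in\mathbb R^n$ and $|\omega_s|\le\omega_d$ with $P(\bar\theta)=\hat p(\omega_s)$. For every $\theta_0$, (8) has a unique solution, and

(i) $P_\ell\le P(\theta(t))\le P_u$ after a finite time;

(ii) $\operatorname{osc}(\theta(t)-\bar\theta)$ is nonincreasing and tends to zero;

(iii) $\omega_i(t)\to\omega_s$ for all $i$, as $t\to\infty$ outside a null set.

If the network is lossless, then $\bar\theta$ solves (4).

By Theorem 1(i), a load step of size $\Delta$ applied to a state without overload causes a total overload of at most $\Delta$ under Condition 1. Integral action behaves differently.

**Theorem 4 (Amplification under integral action)** Consider $n=N+1$ controllers in steady state at a common frequency. Let controllers $1,\dots,N$ be at their upper limits and in integrating mode with a common gain $k>0$. Let controller $n$ be strictly between its limits and in integrating mode with gain zero.

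(i) If $N=4^q$ for an integer $q\ge1$, there are a lossless linear network and a load step $\Delta>0$ at one node such that $V\ge\frac12\sqrt N\,\Delta$ at some time.

(ii) If $N=3$, then for all $\eta\in(0,1)$ and $G>0$ there are a linear network with one lossy line and $\Lambda=\frac{1+\eta}{1-\eta}$, and a load step $\Delta>0$ at one node, such that $V\ge G\Delta$ at some time.

These are worst-case examples, with weak lines and small steps. They show that no fixed tuning of (5) gives a network-independent overload bound.

## III. Transient and stability analysis

### A. Overview and proof strategy

Up to a common rotation, the angles allowed in (2) form a box. We first construct a point $\psi$ of this box at which every overloaded node has its lowest possible angle. A cut argument shows that $\psi$ solves (2) up to the factor $\Lambda$.

We then show that, in a suitable rotating frame, a trajectory obeying Condition 1 stays above $\psi$ and touches it at every node that is still overloaded. Monotonicity of the flows turns this ordering of angles into an ordering of overloads. The argument does not require (2) to be convex.

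### B. Maximum principle and obstacle problem

For $\theta,\theta'\in\mathbb R^n$ and $x=\theta-\theta'$, we have

$$P(\theta)-P(\theta')=Jx,\qquad(Jx)_i=\sum_{j\in\mathcal N_i}a_{ij}(x_i-x_j),\tag{9}$$

where $a_{ij}\in[w_{ij},\bar w_{ij}]$ is the mean of $f'_{ij}$ between $\theta'_i-\theta'_j$ and $\theta_i-\theta_j$. For $\theta=\theta'$, $J$ is the Jacobian of $P$. For lossless networks, $J$ is symmetric.

**Lemma 1 (Maximum principle)** Let Assumption 1 hold.

(i) Every maximizer $i$ of $x$ satisfies $P_i(\theta)\ge P_i(\theta')$. If $x\notin\operatorname{span}(\mathbf 1)$, the inequality is strict for some maximizer. The reverse inequalities hold for minimizers.

(ii) There is $\nu>0$ with $\nu^{\mathsf T}J=0$ and $\max_i\nu_i\le\Lambda\min_i\nu_i$.

*Proof:* Statement (i) follows from (9). If $x$ is not constant, connectivity gives a maximizer with a neighbor that is not a maximizer.

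For (ii), $-J$ generates an irreducible Markov chain with rates $a_{ij}$. By the Markov chain tree theorem [16], a left null vector is

$$\nu_i=\sum_{\mathcal T}\ \prod_{(j\to l)\in\mathcal T}a_{jl},$$

where $\mathcal T$ ranges over the spanning trees, oriented toward $i$. Changing the root of a tree reverses only the edges of one simple path. Since $a_{jl}\le\chi_{jl}a_{lj}$, each term changes by a factor of at most $\Lambda$. ∎

**Lemma 2 (Obstacle problem)** Let Assumption 1 hold, $D\ge0$, and $\hat P=P_u-\sigma$. There is $\psi$ with $\theta_0-D\mathbf 1\le\psi\le\theta_0$ such that

(i) the set $\mathcal C=\{i:\psi_i=\theta_{0,i}-D\}$ is nonempty, and $P_i(\psi)\le\hat P_i$ for $i\notin\mathcal C$;

(ii) $\sum_i[P_i(\psi)-\hat P_i]_+\le\Lambda V_\sigma^\star(D)$.

*Proof:* Let $\mathcal K$ be the box $[\theta_0-D\mathbf 1,\theta_0]$ and $\Pi_{\mathcal K}$ the projection onto it. By Brouwer's theorem, $\psi\mapsto\Pi_{\mathcal K}(\psi-P(\psi)+\hat P)$ has a fixed point $\psi\in\mathcal K$. It satisfies

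$$P_i(\psi)>\hat P_i\Rightarrow\psi_i=\theta_{0,i}-D,\qquad P_i(\psi)<\hat P_i\Rightarrow\psi_i=\theta_{0,i}.\tag{10}$$

Because $P$ is invariant under adding multiples of $\mathbf 1$, (2) has a minimizer $\tilde\theta\in\mathcal K$. Set $x=\tilde\theta-\psi$, and take $J$ and $\nu$ for this pair. Define

$$\mathcal S=\{i:x_i>0\}\cup\{i:P_i(\psi)>\hat P_i\}.$$

By (10), we have $x_i\ge0$ and $P_i(\psi)\ge\hat P_i$ on $\mathcal S$. Off $\mathcal S$, we have $x_i\le0$ and $P_i(\psi)\le\hat P_i$.

Write $x=x^+-x^-$ with $x^\pm=[\pm x]_+$. Since $x^+$ vanishes off $\mathcal S$, we have $(Jx^+)_i\le0$ there. Likewise, $(Jx^-)_i\le0$ on $\mathcal S$. Using $\nu^{\mathsf T}Jx^+=0$,

$$\sum_{i\in\mathcal S}\nu_i(Jx)_i=-\sum_{i\notin\mathcal S}\nu_i(Jx^+)_i-\sum_{i\in\mathcal S}\nu_i(Jx^-)_i\ge0.$$

It follows that

$$\begin{aligned}\sum_i\nu_i[P_i(\tilde\theta)-\hat P_i]_+&\ge\sum_{i\in\mathcal S}\nu_i(P_i(\tilde\theta)-\hat P_i)\\&\ge\sum_{i\in\mathcal S}\nu_i(P_i(\psi)-\hat P_i)=\sum_i\nu_i[P_i(\psi)-\hat P_i]_+ .\end{aligned}$$

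Lemma 1(ii) now gives (ii).

If $\mathcal C\neq\emptyset$, then (i) follows from (10). Otherwise $P(\psi)\le\hat P$, and we subtract a multiple of $\mathbf 1$ from $\psi$ until it touches a lower face of $\mathcal K$. This leaves $P(\psi)$ unchanged. ∎

### C. Proof of the optimality results

*Proof of Theorem 1:* If $P_i>P_{u,i}$, then Condition 1(a) and (b) give $\omega_i\le\omega_j$ for all $j$. Hence

$$\dot P_i=\sum_{j\in\mathcal N_i}f'_{ij}(\theta_i-\theta_j)(\omega_i-\omega_j)\le0.$$

Almost everywhere on $\{t:v_i=0\}$, we have $\dot v_i=0$. This proves (i).

For (ii), fix $t_1\ge0$, set $D=\delta t_1$, and take $\psi$ from Lemma 2. Define

$$y(t)=\theta(t)+(\Omega-\delta)t\,\mathbf 1-\psi,\qquad0\le t\le t_1.$$

Then $0\le y(0)\le D\mathbf 1$ and $\dot y_i\ge-\delta$. For $i\in\mathcal C$, we have $y_i(0)=D$, so $y_i\ge0$ on $[0,t_1]$.

We claim that $y\ge0$ on $[0,t_1]$. At a time with $\min_iy_i<0$, no minimizer belongs to $\mathcal C$, and $y$ is not a multiple of $\mathbf 1$ because $\mathcal C\ne\emptyset$. By Lemma 1(i) and Lemma 2(i), some minimizer $i$ satisfies

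$$P_i(\theta(t))<P_i(\psi)\le P_{u,i}-\sigma_i.$$

Condition 1(c) then gives $\dot y_i\ge0$. Thus $\min_iy_i$ has a nonnegative derivative at almost all times at which it is negative. As it starts nonnegative, the claim follows.

Now suppose that node $l$ is overloaded at time $t_1$. By (i), it is overloaded throughout $[0,t_1]$, so $\dot y_l=-\delta$ and $y_l(t_1)=y_l(0)-D\le0$. By the claim, $l$ minimizes $y(t_1)$. Lemma 1(i) gives $P_l(\theta(t_1))\le P_l(\psi)$. Consequently,

$$v_i(\theta(t_1))\le[P_i(\psi)-\hat P_i]_+\qquad\text{for all }i.$$

Summing over $i$ and applying Lemma 2(ii) completes the proof. ∎

*Proof of Corollary 1:* In both cases, $\sigma=0$ and $\delta\rho=2\Omega$. Theorem 1 and (3) give

$$V(\theta(\rho t))\le\Lambda V_0^\star(2\Omega t)\le\Lambda V(\tilde\theta(t)).$$

If $T(\tilde\theta)$ is finite, setting $t=T(\tilde\theta)$ bounds the clearing time. Integrating over $t$ bounds the energy. ∎

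*Proof of Theorem 2:* Let $g=P-P_u$ and $d=\dot P_L-\dot P_u$. Then $\dot g=J\omega+d$, where the Jacobian $J$ is symmetric.

(i) If $V>0$, the set $\mathcal A=\{i:g_i>0\}$ is nonempty. So is $\mathcal B=\{i:g_i<0\}$, because $\mathbf 1^{\mathsf T}g\le0$. For almost all such times, $\dot g_i=0$ off $\mathcal A\cup\mathcal B$.

Let $h\in[0,1]^n$ equal one on $\mathcal A$ and zero on $\mathcal B$, with $(Jh)_i=0$ elsewhere. Since $\mathbf 1^{\mathsf T}Jh=0$,

$$\dot V=h^{\mathsf T}\dot g=(Jh)^{\mathsf T}(\omega+\Omega\mathbf 1)+h^{\mathsf T}d.$$

On $\mathcal A$, we have $\omega_i+\Omega=0$. On $\mathcal B$, we have $\omega_i+\Omega\ge\delta$ and $(Jh)_i\le0$. Moreover, $\sum_{i\in\mathcal B}(Jh)_i=-h^{\mathsf T}Jh$. Therefore $\dot V\le r-\delta\,h^{\mathsf T}Jh$.

By Dirichlet's principle [16], a potential that differs by one between two nodes has energy at least their effective conductance. Hence $h^{\mathsf T}Jh\ge\sum_{\{i,j\}}w_{ij}(h_i-h_j)^2\ge1/R$, where the sum is over lines.

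(ii) Choose nodes $i,j$ with effective resistance $R$. Let $h\in[0,1]^n$ satisfy $h_i=1$, $h_j=0$, and $Jh=(e_i-e_j)/R$. For the ramp $P_L(t)=P_L(0)+\bar rt(e_i-e_j)$, every admissible trajectory satisfies

$$\tfrac{d}{dt}h^{\mathsf T}g=\frac{\tilde\omega_i-\tilde\omega_j}{R}+\bar r\ge\bar r-\frac{2\Omega}R>0.$$

The result follows from $V\ge h^{\mathsf T}g$. ∎

### D. Proof of synchronization

*Proof of Theorem 3:* Lemma 1(i) with $\theta'=\theta^f$ shows that

$$\text{no }\theta\text{ satisfies }P(\theta)\ge P_u\text{ or }P(\theta)\le P_\ell.\tag{11}$$

*Step 1 (Synchronous solution).* Consider $F(x,s)=P(x)-s\mathbf 1$ on $\mathbf 1^\perp\times\mathbb R$. If $J\xi-s\mathbf 1=0$ with $\xi\perp\mathbf 1$, multiplying by $\nu^{\mathsf T}$ gives $s=0$, and then $\xi=0$. Thus the derivative of $F$ is invertible. Its inverse is uniformly bounded, because the weights $a_{ij}$ lie in a compact set of positive values.

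Hadamard's theorem states that a $C^1$ map between $n$-dimensional Euclidean spaces with uniformly bounded inverse derivative is a homeomorphism [17, Ch. 5]. Hence $P(x)=\hat p(\omega)+s\mathbf 1$ has a solution $(x,s)$ that depends continuously on $\omega$. Since $\hat p(-\omega_d)=P_u$ and $\hat p(\omega_d)=P_\ell$, (11) gives $s(-\omega_d)<0<s(\omega_d)$.

Choose $\omega_s$ with $s(\omega_s)=0$, and set $\bar\theta=x(\omega_s)$ and $\bar P=P(\bar\theta)$. Then $\bar\theta+\omega_st\mathbf 1$ solves (8). Because $|\omega_s|<\Omega$, every $\omega_i\in\Phi_i(P_i)$ satisfies

$$P_i>\bar P_i\Rightarrow\omega_i<\omega_s,\qquad P_i<\bar P_i\Rightarrow\omega_i>\omega_s.\tag{12}$$

The identity $\bar P=\hat p(\omega_s)$ is the KKT condition for minimizing the cost in (4) over $[P_\ell,P_u]$ with $\mathbf 1^{\mathsf T}P$ fixed. In a lossless network, $\mathbf 1^{\mathsf T}P(\theta)$ does not depend on $\theta$, so $\bar\theta$ solves (4).

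*Step 2 (Comparison of solutions).* Along any solution, for almost all $t$, some node has $P_i\notin\{P_{\ell,i},P_{u,i}\}$. Indeed, at almost all times at which every node is at a limit, $\dot P=J\omega=0$, so all frequencies are equal. By (11), both kinds of limit would occur. The common frequency would then be both negative and positive.

Let $\theta,\theta'$ be solutions and $x=\theta-\theta'$. If $x\notin\operatorname{span}(\mathbf 1)$, some maximizer has $P_i(\theta)>P_i(\theta')$, and hence $\dot x_i\le0$. If $x\in\operatorname{span}(\mathbf 1)$, all nodes are maximizers, and $\dot x_i=0$ at a node that is not at a limit. Therefore

$$\max_i\big(\theta_i(t)-\theta_i'(t)\big)\ \text{ is nonincreasing.}\tag{13}$$

Exchanging the two solutions shows that the minimum is nondecreasing. This proves uniqueness and the monotonicity in (ii). Statement (i) follows from Theorem 1 and its counterpart for lower limits, because $V_0^\star(D)=0$ for $D\ge\operatorname{osc}(\theta^f-\theta_0)$.

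*Step 3 (Angles).* Now let $x(t)=\theta(t)-\bar\theta-\omega_st\mathbf 1$. By (13), $x$ is bounded, and its maximum and minimum converge to limits $\overline x\ge\underline x$.

Choose $t_j\to\infty$ with $x(t_j)\to x^\infty$, and let $\theta^\infty$ be the solution from $\bar\theta+x^\infty$. By (13), the solutions $\theta(t_j+\cdot)-\omega_st_j\mathbf 1$ converge uniformly to $\theta^\infty$. Thus $\theta^\infty(t)-\bar\theta-\omega_st\mathbf 1$ has constant maximum $\overline x$ and constant minimum $\underline x$.

If $\overline x>\underline x$, then at each time some maximizer has $P_i>\bar P_i$. By (12), the maximum would have a negative derivative almost everywhere, a contradiction. This proves (ii).

*Step 4 (Frequencies).* By symmetry, assume $\omega_s\le0$. Then $m_i(P_i^\star-\bar P_i)\ge\omega_s$ for all $i$. For almost all large $t$, each node is of one of two kinds:

- It is strictly between its limits, and $\omega_i\ge\omega_s-m_i|P_i-\bar P_i|$.
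- It is at a limit, and $(J\omega)_i=0$.

A node of the first kind exists by Step 2. If a node of the second kind minimizes $\omega$, so do all its neighbors. By connectivity, the minimum is attained at a node of the first kind. Hence $\liminf_{t\to\infty}\min_i\dot x_i\ge0$ outside a null set.

Apply (13) to $\theta(\cdot+\tau)$ and $\theta$, divide by $\tau$, and let $\tau\downarrow0$. This shows that $\max_i\dot x_i$ is nonincreasing on the set where $\theta$ is differentiable. If its limit were positive, $\mathbf 1^{\mathsf T}\dot x$ would eventually exceed a positive constant, contradicting boundedness of $x$. Thus $\dot x\to0$, which is (iii). ∎

### E. Proof of the lower bounds for integral action

Let $\hat L$ be the Laplacian of the complete graph on $\{1,\dots,N\}$ with positive, possibly asymmetric, weights $a_{ij}$. Connect node $n$ to every other node with $a_{in}=a_{ni}=1$, and set $A=I+\hat L$.

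We use the network $f_{ij}(x)=\varepsilon a_{ij}x$. With $P_L=\bar P$ and equal angles, it is in steady state. At $t=0$, the load at a node $l\le N$ increases by $\Delta$. Let $p=(p_1,\dots,p_N)$ collect the power deviations.

**Lemma 3 (Wave limit)** Consider the controllers of Theorem 4, and fix $A$ and $s^\star>0$. There is $C$ such that, for all sufficiently small $\varepsilon$ and then all sufficiently small $\Delta$,

$$\big\|p(s^\star/\sqrt{\varepsilon k})-\Delta\cos(s^\star\sqrt A)\,e_l\big\|\le C\sqrt\varepsilon\,\Delta.$$

Here $\cos(s\sqrt A)$ is defined by its power series in $A$.

*Proof:* The constants $C_j$ below are independent of $\varepsilon$ and $\Delta$. With $\phi=(\theta_i-\theta_n)_{i\le N}$, we have $p=\varepsilon A\phi+\Delta e_l$ and $p_n=-\mathbf 1^{\mathsf T}A^{-1}(p-\Delta e_l)$. While (6) applies,

$$\dot p=\varepsilon A\Big(-k\int_0^tp+\xi\Big),\qquad\|\xi(t)\|\le C_1\Big(\Delta+\sup_{[0,t]}\|p\|\Big).$$

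In the time $s=\sqrt{\varepsilon k}\,t$, with $z=\int_0^sp\,ds'$, this reads

$$\frac{dp}{ds}=-Az+\sqrt{\varepsilon/k}\,A\xi,\qquad\frac{dz}{ds}=p,\qquad(p,z)(0)=(\Delta e_l,0).$$

For $s\le s^\star$, variation of constants gives

$$\|p(s)-\Delta\cos(s\sqrt A)e_l\|\le C_2\sqrt\varepsilon\Big(\Delta+\sup_{[0,s]}\|p\|\Big).$$

For small $\varepsilon$, this implies $\sup\|p\|\le C_3\Delta$ and hence the stated estimate. It also gives $|p_i|\le C_4\Delta$ and $|\int p_i\,dt|\le C_4\Delta s^\star/\sqrt{\varepsilon k}$ for all $i\le n$. For small $\Delta$, the thresholds in Definition 2 are therefore not reached, and (6) applies up to $s^\star$. ∎

*Proof of Theorem 4:* We have $V\ge\sum_{i\le N}[p_i]_+$. By Lemma 3, it suffices to make the positive part of a column of $\cos(s^\star\sqrt A)$ large.

(i) Let $U$ be the $q$-fold Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^{\mathsf T}-I$. Then $U$ is symmetric, $U^2=I$, $U\mathbf 1=\mathbf 1$, and all its entries are $\pm\kappa$ with $\kappa=N^{-1/2}$.

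The matrices $Q=\mathbf 1\mathbf 1^{\mathsf T}/N$ and $Z=(I-U)/2$ are orthogonal projections with $QZ=0$. Set

$$A=(2I-Q+\kappa Z)^2=4I-3Q+(4\kappa+\kappa^2)Z.$$

Then $A\mathbf 1=\mathbf 1$, and each off-diagonal entry is at most $-3/N+(4+\kappa)/(2N)<0$. Thus $\hat L=A-I$ is a symmetric Laplacian with positive weights.

The matrix $\sqrt A$ has eigenvalue $2+\kappa$ on the range of $Z$, and eigenvalues in $\{1,2\}$ on its kernel. Since $\sqrt N$ is even, the choice $s^\star=\pi\sqrt N$ gives $\cos(s^\star\sqrt A)=I-2Z=U$. A column of $U$ has sum one and $\ell_1$-norm $\sqrt N$. Its positive entries therefore sum to $(\sqrt N+1)/2$.

(ii) Let $a_{12}=1+\eta$, $a_{21}=1-\eta$, $a_{13}=a_{31}=1-\eta/2$, and $a_{23}=a_{32}=1$. Then

$$\det(\lambda I-\hat L)=\lambda\big((\lambda-3+\eta/2)^2+\eta^2/4\big).$$

So $A$ has a nonreal eigenvalue, and $y(s)=\cos(s\sqrt A)e_l$ is unbounded for some $l$. If $\nu>0$ is a left null vector of $\hat L$, then $\nu^{\mathsf T}y(s)=\nu_l\cos s$ is bounded. Hence $\sum_i[y_i(s)]_+$ is unbounded, and we choose $s^\star$ at which it exceeds $G$. ∎

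**Remark 1 (Sharpness of the order $\sqrt n$)** Consider (5) with a common gain $k_I$ on a linear lossless network with Laplacian $L$. In the edge coordinates of [1], the dynamics are projected primal-dual dynamics and thus the flow of a maximal monotone operator. The norm of the right derivative of such a flow is nonincreasing [18, Thm. 3.1].

The squared norm equals $\omega^{\mathsf T}L\omega+\|\dot\mu\|^2/k_I$ and is at least $k_I\sum_iv_i^2$. Immediately after a step $\Delta$ at node $l$ from a steady state, it is at most $\big((m_l+k_{P,l})^2L_{ll}+2k_I\big)\Delta^2$. The Cauchy–Schwarz inequality gives

$$V\le\Delta\sqrt{n\big(2+(m_l+k_{P,l})^2L_{ll}/k_I\big)}.$$

For bounded $L_{ll}$, the order in Theorem 4(i) is therefore exact for (5).

## IV. Application to multi-converter power systems

### A. Nonlinear ac power flow

Consider constant voltage magnitudes $u_i$, and lines with admittance magnitude $Y_{ij}$ and loss angle $\alpha_{ij}\in[0,\pi/2)$. Here $\tan\alpha_{ij}$ is the ratio of resistance to reactance. The line flows are

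$$f_{ij}(x)=Y_{ij}u_i^2\sin\alpha_{ij}+Y_{ij}u_iu_j\sin(x-\alpha_{ij}).\tag{14}$$

Choose $0<\gamma_{ij}=\gamma_{ji}<\pi/2-\alpha_{ij}$, and define the secure set

$$\Theta=\{\theta:|\theta_i-\theta_j|\le\gamma_{ij}\text{ for all lines}\}.$$

Continue (14) along its tangents outside $[-\gamma_{ij},\gamma_{ij}]$. The extended model satisfies Assumption 1, with $\chi_{ij}=\cos(\gamma_{ij}-\alpha_{ij})/\cos(\gamma_{ij}+\alpha_{ij})$. Theorem 1 and Corollary 1 thus apply to ac trajectories and competitors that remain in $\Theta$. For (8), remaining in $\Theta$ can be guaranteed in advance.

**Proposition 1 (Secure transients)** Let the extended model satisfy the hypotheses of Theorem 3, with $\bar\theta\in\Theta$. The solution of (8) remains in $\Theta$, and hence solves the ac model and synchronizes, if either

(i) $\operatorname{osc}(\theta_0-\bar\theta)\le\gamma_{ij}-|\bar\theta_i-\bar\theta_j|$ for all lines, or

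(ii) all $\alpha_{ij}=0$ and $\frac12\|P(\theta_0)-\bar P\|_1\le f_{ij}(\gamma_{ij})-|f_{ij}(\bar\theta_i-\bar\theta_j)|$ for all lines.

*Proof:* Case (i) follows from Theorem 3(ii).

For case (ii), let $s_i=\operatorname{sign}(\omega_s-\omega_i)$. By (12), $s_i=\operatorname{sign}(P_i-\bar P_i)$ whenever $P_i\ne\bar P_i$. Moreover, $\dot P_i=0$ almost everywhere on $\{t:P_i=\bar P_i\}$. Hence

$$\tfrac d{dt}\|P-\bar P\|_1=\sum_is_i\dot P_i=\sum_{\{i,j\}}f'_{ij}(\theta_i-\theta_j)(s_i-s_j)(\omega_i-\omega_j)\le0.$$

Let $x=\theta-\bar\theta$, and consider a line with $x_i>x_j$. Every line leaving $\mathcal S=\{l:x_l\ge x_i\}$ carries more outward flow at $\theta$ than at $\bar\theta$. These increments sum to $\sum_{l\in\mathcal S}(P_l-\bar P_l)$. This sum is at most $\frac12\|P-\bar P\|_1$, because $\mathbf 1^{\mathsf T}(P-\bar P)=0$.

Every line flow therefore satisfies $|f_{ij}|\le f_{ij}(\gamma_{ij})$. As $f_{ij}$ is odd and increasing, $\theta\in\Theta$. ∎

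Suppose that $\theta_0$ is the synchronous state before a load increase of total size $\Delta$ in a lossless network. The old and new synchronous injections are values of the monotone map $\hat p$, so they differ by $\Delta$ in $\ell_1$-norm. The left-hand side of (ii) is then at most $\Delta$. Thus (8) rides through every such increase that is strictly feasible and does not exceed the smallest line margin of the new steady state, regardless of network size.

### B. Finite reaction time

Condition 1 concerns trajectories and allows controllers with memory. Delays, sampling, finite averaging windows, and finite slopes can therefore be absorbed into a local power margin.

**Proposition 2 (Delayed reaction)** Let Assumption 1 hold. Given $\delta>0$ and $\tau,\zeta_i\ge0$, set $\beta_i=2\Omega\tau\sum_{j\in\mathcal N_i}\bar w_{ij}$ and $\sigma_i=2\beta_i+\zeta_i$. Consider an admissible trajectory such that, for almost all $t\ge\tau$,

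- $\omega_i(t)=-\Omega$ if $P_i>P_{u,i}-\beta_i$ throughout $[t-\tau,t]$;
- $\omega_i(t)\ge-\Omega+\delta$ if $P_i<P_{u,i}-\beta_i-\zeta_i$ throughout $[t-\tau,t]$.

Then $v_i(\theta(t))\le[P_i(\theta_0)-P_{u,i}+\beta_i]_+$ for all $t\ge0$, and

$$V(\theta(t))\le\Lambda V^\star_\sigma\big(\delta(t-\tau)-2\Omega\tau\big)$$

whenever the argument on the right is nonnegative.

*Proof:* Since all frequencies lie in the band, $P_i$ changes by at most $\beta_i$ over an interval of length $\tau$. Hence Condition 1 holds on $[\tau,\infty)$ with the stated $\sigma$. Apply Theorem 1 from time $\tau$, and use $P_i(\theta(\tau))\le P_i(\theta_0)+\beta_i$ and $\operatorname{osc}(\theta(\tau)-\theta_0)\le2\Omega\tau$. ∎

Proposition 2 bounds overloads only. It does not assert that a delayed implementation synchronizes.

### C. Discussion

The overload energy is the energy that the dc links must supply beyond the converter limits. By Corollary 1, the relay law minimizes its total on lossless networks, and (8) requires at most $\rho$ times the minimum.

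Theorem 1 also yields a local sizing rule for linear lossless networks. Suppose that only converter $l$ is overloaded, by $\Delta$. Let $\mathcal H$ be a nonempty set of converters that each have headroom at least $\Delta$, and let $R_{\mathcal H}$ be the effective resistance between $l$ and $\mathcal H$.

Let $h$ equal one at $l$ and zero on $\mathcal H$, with $(Jh)_i=0$ elsewhere. The angles $\theta_0-Dh$ move power $D/R_{\mathcal H}$ from $l$ to $\mathcal H$ and change no other injection. Hence $V_0^\star(D)\le[\Delta-D/R_{\mathcal H}]_+$. Under Condition 1 with $\sigma=0$,

$$T\le\frac{\Delta R_{\mathcal H}}{\delta},\qquad E\le\frac{\Delta^2R_{\mathcal H}}{2\delta}.$$

These bounds depend on the electrical distance to available headroom and not on the number of converters.

The guarantees require overloaded converters to run at the edge of the frequency band, which must be coordinated with protection settings. As in [1], [2], the model neglects line dynamics and changes in voltage magnitude.

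## V. Illustrative case study

Consider the path $1$–$2$–$3$ with linear lossless lines of weight $5$ pu/rad, and let $\Omega=\pi$ rad/s, i.e., $0.5$ Hz. After a load step, converter 1 is overloaded by $0.2$ pu. Converters 2 and 3 have headroom $0.05$ pu and $0.5$ pu. The transient can be computed in closed form.

Under (7), initially $\omega=(-\Omega,\Omega,\Omega)$, and power moves from converter 1 to converter 2. With $D=2\Omega t$, converter 2 reaches its limit at $D=0.01$ rad. It then stays at its limit with $\omega_2=0$ and passes the remaining overload on to converter 3. By Theorem 1 and (3),

$$V(\theta(t))=V_0^\star(D)=\begin{cases}0.2-5D,&0\le D\le0.01,\\0.175-2.5D,&0.01\le D\le0.07,\\0,&D\ge0.07.\end{cases}$$

The clearing time is about $11.1$ ms, and the overload energy is about $1.0$ ms·pu. No controller that respects the frequency band improves either value.

For (8) with $\omega_d=\Omega/2$, we have $\rho=4$. The overload is then removed within $45$ ms, using at most $4.0$ ms·pu. Under either law, converters 2 and 3 are never overloaded.

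## VI. Conclusions and Outlook

In this paper, we compared local and centralized power limiting under a common frequency band. For monotone line flows and constant loads, a local relay law clears overloads in minimum time. Without losses, it minimizes the total overload at every instant. Retaining droop control costs at most a network-independent factor in time and, under strict feasibility, preserves synchronization and power sharing. For linear lossless networks, we determined the exact worst-case ramp capacity. We also showed that limiters based on integral action can strongly amplify a small load step on weakly coupled networks.

It remains open whether comparable guarantees hold with line dynamics, varying voltage magnitudes, or current limits, where the maximum principle used here is no longer available.
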